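\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\wst}{w^\star}
\newcommand{\wh}{\hat w}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
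\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Stable}{\texttt{StableScaling}}
\newcommand{\Anneal}{\texttt{AnnealedLasso}}

\title{Lasso with Generic Coefficients: Exact Recovery on Every Design,\\
Stable Rescaling, and a Sharp Computational-Statistical Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every $\Delta$ columns of a matrix are linearly independent, then any vector with at most $\Delta/2$ nonzero entries is determined by its image. Efficient recovery algorithms need much more, such as a restricted eigenvalue condition or special algebraic structure.

We show that linear independence is nearly enough when the nonzero \emph{values} are generic. For every such matrix with $n$ columns and every support of size at most $\Delta/n^{o(1)}$, a polynomial-time algorithm recovers a signal with Gaussian values exactly. This follows from a result on noisy regression. If the $k$ nonzero coefficients are randomly perturbed by a relative amount $\gamma$, then on every design we match the error bound of Best Subset Selection up to a factor $n^{o(1)}/\gamma$. The bound does not involve the condition number, and it holds at signal-to-noise ratios as large as $2^{\poly(n)}$. The algorithm solves a sequence of rescaled Lasso programs at randomly decreasing noise levels. A new rescaling procedure, which disturbs each covariate only a few times, allows it to run for polynomially many rounds.

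We give low-degree evidence that the resulting sample complexity $k/\gamma$ is optimal for efficient algorithms, up to the factor $n^{o(1)}$, for all $1/k\le\gamma\le1$. In this sense the $k$-to-$k^2$ gap that comes from negatively spiked sparse PCA closes at rate exactly $1/\gamma$ under perturbation.
\end{abstract}

\section{Introduction}

In sparse linear regression (SLR) we observe $y=\BX\wst+\xi$. The design $\BX\in\RR^{m\times n}$ has columns $a_1,\dots,a_n$, the signal $\wst$ has $k$ nonzero entries, and $\xi\sim\CN(0,\sigma^2I_m)$. We allow $\BX$ to be arbitrary. An important special case is the correlated Gaussian design.

\begin{definition}
For $\Sigma\succeq0$, let $\mathsf{SLR}_{\Sigma,\sigma}(\wst)$ be the law of $(X,y)$ with $X\sim\CN(0,\Sigma)$ and $y\sim\CN(\langle X,\wst\rangle,\sigma^2)$. The \emph{prediction error} of $\wh$ is $\norm{\wh-\wst}_\Sigma^2$, where $\norm{v}_\Sigma^2:=v^\top\Sigma v$.
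\end{definition}

Best Subset Selection has error $O(\sigma^2k\log(n)/m)$ on every design. When $\sigma=0$ it finds $\wst$ as soon as every $2k$ columns are independent. However, it searches over all supports. The Lasso is efficient, but on a general design it only attains the \emph{slow rate}, which grows with $\norm{\wst}_1$ and does not give exact recovery.

Kelner, Koehler, Meka and Rohatgi \cite{KKMR24} showed that rescaling the covariates can repair the Lasso. When the correlations come from $h$ latent variables, their algorithm uses $O((k^2+h)\log n)$ samples. They also gave evidence that $k^2$ samples are needed, as did Buhai, Ding and Tiegel \cite{BDT24}. For general $\Sigma$ they suggested that no efficient algorithm may succeed with $o(n)$ samples, and asked which covariances are responsible.

In their hard instance, $\wst$ points precisely along a direction in which $\Sigma$ has tiny variance. This paper shows that all polynomial gaps need such precision. No design is hard by itself, and neither is any pair of a design and a support. We also determine how precise the coefficients must be.

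\subsection{Upper bounds}

\begin{definition}\label{def:generic}
Let $0<\gamma\le1$. A random vector $\wst\in\RR^n$ is a \emph{$\gamma$-generic $k$-sparse signal} if it is supported on a fixed set $S$ of size $k\ge1$ and
\[
\wst_i=\bar w_i+\nu_ig_i\qquad(i\in S).
\]
Here the $g_i$ are independent standard Gaussians, and $\bar w_i\in\RR$ and $\nu_i>0$ are fixed with $\nu_i\ge\gamma|\bar w_i|$.
\end{definition}

An adversary chooses the design, the support, $\bar w$ and $\nu$ together. Only the $g_i$ and the noise are random. The choice $\nu_i=\gamma|\bar w_i|$ is a smoothed analysis in the sense of \cite{ST04}. The choice $\bar w=0$, $\gamma=1$ covers spike-and-slab priors with Gaussian slabs, unknown unequal variances, and any distribution on supports.

\paragraph{Challenge: one draw of the coefficients must serve every scale.}
Genericity does not rescue the standard Lasso. Let $X_3$ be a slightly noisy copy of $(X_1+X_2)/\sqrt2$, and let $\wst_1,\wst_2>0$. Then $\ell_1$ minimization prefers to use $X_3$ and to fit the small discrepancy with irrelevant covariates.

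What genericity does provide is that the true covariates are unlikely to cancel in any \emph{fixed} Euclidean norm. But an algorithm must keep changing the norm as it regresses out what it has found. The new norms depend on $\wst$, so cancellation can reappear. Exact recovery may involve polynomially many such changes, and there is only one random number per true covariate.

\subsubsection{An efficient algorithm via stable rescaling}

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ for which the following holds. Let $\BX\in\RR^{m\times n}$ be arbitrary, let $\wst$ be a $\gamma$-generic $k$-sparse signal, and let $y\sim\CN(\BX\wst,\sigma^2I_m)$ with $\sigma>0$. Let $B\ge2$ be an upper bound on $\max_{i\in S}(|\bar w_i|+\nu_i)\norm{a_i}_2/\sigma$, and put
\[
N:=\max\{n,\log B,N_0\},\qquad K:=\frac k\gamma\,\exp\big(30\log^{0.9}N\big).
\]
Then $\Anneal(\BX,y,\sigma,B)$ (Algorithm~\ref{alg}) runs in time $\poly(m,N)$. With probability at least $1-\exp(-\log^{0.9}N)$, its output satisfies
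\[
\norm{\wh}_0\le K\qquad\text{and}\qquad\frac1m\norm{\BX(\wh-\wst)}_2^2\le\frac{\sigma^2K}{m}.
\]
\end{theorem}

The algorithm is not told $k$ or $\gamma$. Time is counted in real arithmetic operations, with access to Gaussian samples. The signal-to-noise ratio $B$ enters $K$ only through $\log\log B$, so $K=(k/\gamma)n^{o(1)}$ for all $B\le2^{\poly(n)}$. This range is wide enough to reach the noiseless problem.

\begin{theorem}[Exact recovery]\label{thm:exact}
For every $c\ge1$ there is $C>0$ with the following property. Let $\Delta\le n$ and $b=n^c$. Suppose that $\BX$ has unit columns, and that every $\Delta$ of them satisfy $\norm{\BX v}_2\ge2^{-b}\norm v_2$ for $v$ supported on those columns. Let $\wst$ be a $\gamma$-generic $k$-sparse signal with $2^{-b}\le\nu_i\le|\bar w_i|+\nu_i\le2^b$. If
\[
k\le\gamma\Delta\cdot\exp(-C\log^{0.9}n),
\]
then a polynomial-time algorithm recovers $\wst$ from $(\BX,\BX\wst)$ with probability $1-o(1)$.
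\end{theorem}

For a rational matrix of bit length $\poly(n)$, the hypothesis on $\BX$ holds after normalization whenever every $\Delta$ columns are independent. So \emph{every} linear code over $\RR$ with such a parity-check matrix can be decoded from generic errors at adversarial positions, up to its minimum distance divided by $n^{o(1)}$.

The randomness can also be moved into the matrix. A \emph{fixed} sparse $\bar w$ can be recovered from its image under $\BX\diag(1+\gamma g_1,\dots,1+\gamma g_n)$, because that image is $\BX\wst$ for a generic $\wst$.

\begin{corollary}[Every covariance]\label{cor:random}
Let $\Sigma\succeq0$ be arbitrary and unknown, and let $\wst$ be a $\gamma$-generic $k$-sparse signal with $(|\bar w_i|+\nu_i)\sqrt{m\Sigma_{ii}}/\sigma\le2^{\poly(n)}$ for all $i\in S$. There is $K=(k/\gamma)\exp(O(\log^{0.9}n))$ such that, given $m\ge100K\log n$ samples from $\mathsf{SLR}_{\Sigma,\sigma}(\wst)$, \Anneal{} has prediction error at most $4\sigma^2K/m$ with probability $1-o(1)$.
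\end{corollary}

For constant $\gamma$ and $k=n^{\Omega(1)}$, this is $k^{1+o(1)}$ samples, whatever the number of latent variables.

\subsection{Lower bounds}

The factor $1/\gamma$ is not needed statistically. Our second result indicates that efficient algorithms must pay it in full.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Let $k=k(n)\le\sqrt n$ and $\gamma=\gamma(n)\in[1/k,1]$ satisfy $k/\gamma\ge\log^8n$. Then no polynomial-time algorithm with $m\le k/(\gamma\log^7n)$ samples achieves prediction error $\sigma^2/10$ with probability $1-o(1)$ on all instances of Corollary~\ref{cor:random}.
\end{theorem}

Conjecture~\ref{conj} is the low-degree heuristic for one explicit testing problem. The low-degree bound itself (Theorem~\ref{thm:ldlr}) is unconditional. Under the conjecture, the sample complexity of efficient algorithms in this range is $(k/\gamma)\,n^{\pm o(1)}$. It runs from $k$ at $\gamma=1$ to $k^2$ at $\gamma=1/k$.

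\paragraph{Limitations.}
Our results do not cover worst-case coefficients, and they assume Gaussian noise of known variance. The factor $n^{o(1)}$ is large, so the guarantees are asymptotic. For very small $k$ and $h$, the bound of \cite{KKMR24} is better. We do not know whether the factor can be made polylogarithmic.

\subsection{Outline}

Section~\ref{sec:overview} gives the algorithm and an informal account of the proofs, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:scaling} analyzes the rescaling procedure. Section~\ref{sec:anneal} proves the upper bounds and Section~\ref{sec:lower} proves the lower bound.

\section{Proof Overview}\label{sec:overview}

Logarithms are natural. For $p\in\RR^n$ and $F\subseteq[n]$ we write $p(F)=\sum_{j\in F}p_j$.

\subsection{Upper bounds}

Discard zero columns, normalize the others to $\norm{a_j}_2=1$, and scale $y$ so that $\sigma=1/2$. These operations preserve Definition~\ref{def:generic}, and afterwards $|\bar w_i|+\nu_i\le B$. The parameters are
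\begin{gather*}
\epsilon=\log^{-0.1}N,\qquad\rho=N^\epsilon,\qquad\tau=3\sqrt{\log N},\qquad\Lambda=2(8\tau)^{1/\epsilon},\qquad\zeta=B^{-2},\\
\eta=\frac1{4\Lambda\log N},\qquad\chi=\frac1{24\tau},\qquad\bar U=2+\Big\lceil\frac{3\log\Lambda}{\chi}\Big\rceil,\qquad J=\Lambda^{\bar U}.
\end{gather*}
Up to powers of $\log\log N$, the logarithms of $\Lambda$, $J$ and $\rho$ are $\log^{0.1}N$, $\log^{0.7}N$ and $\log^{0.9}N$. Taking $N_0$ large, we may assume that
\begin{equation}\label{eq:params}
\epsilon\le1/20,\qquad\log^{10}N\le\Lambda\le J,\qquad(8J)^{3/\epsilon}\le\rho.
\end{equation}
In particular $J^{60}\le\rho$. We use this freely to absorb lower-order factors into $\rho$.

\paragraph{Algorithm description.}
A \emph{scaling} $d\in\RR_{>0}^n$ defines a norm and a squared length for each column:
\[
C(d):=\Big(I_m+\sum_jd_ja_ja_j^\top\Big)^{-1},\qquad c_j(d):=\norm{a_j}_{C(d)}^2.
\]
Thus $c_j(d)$ measures how much of $a_j$ is left unexplained by ridge regression on the rescaled columns. The product $d_jc_j(d)$ is the ridge leverage score of column $j$. The algorithm also keeps \emph{weights} $p_j$, which act as targets for these scores. It ensures that every ratio
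\[
r_j(d,p):=\frac{d_j\,(c_j(d)+\zeta)}{p_j}
\]
is at least $1$. The term $\zeta$ makes every target attainable.

In round $t$ the algorithm looks at $\BX\wst$ in the current norm, through noise of size $s_t$. It flags the columns that correlate with the error of its previous estimate, raises their weights, and rescales. Between rounds the noise falls by a factor $\Lambda^{U_t}$. The \emph{jumps} $U_t\in\{1,\dots,\bar U\}$ are independent, with
\[
\Pr[U_t\ge u]=(1-\chi)^{u-1}\qquad(1\le u\le\bar U).
\]
Ties are broken by a fixed rule.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\caption{Rescaling at decreasing noise levels}\label{alg}
\Proc{$\Stable(d,p)$}{
Let $P(x):=p(\{j:r_j(d,p)<x\})$\;
\lIf{$P(1)=0$}{\Return $d$}
Let $i\ge0$ be least with $P(16^{i+1})\le\Lambda P(16^i)$, and set $\theta\gets4\cdot16^i$\;
\lWhile{some $j$ has $r_j(d,p)<\theta$}{$d_j\gets(1+1/\Lambda)\,d_j$}
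\Return $d$\;
}
\Proc{$\Anneal(\BX,y,\sigma,B)$}{
$l\gets\bar U+\lceil\log_\Lambda(NB)\rceil$; \ $s_0\gets\Lambda^l$; \ $\wh_0\gets0$; \ $F_0\gets\emptyset$\;
Split $y$ into independent $y^{\rm out}\sim\CN(\BX\wst,I)$ and $y^{(i)}\sim\CN(\BX\wst,\Lambda^{2i}I)$, $0\le i\le l$ (Lemma~\ref{lem:split})\;
$d_j\gets1/n$ and $p_j\gets1/(2n)$ for all $j$\;
\For{$t=1,2,\dots$}{
Draw $U_t$ and set $l\gets l-U_t$; if $l<0$, set $T\gets t-1$ and leave the loop\;
$s_t\gets\Lambda^l$; \ $C_t\gets C(d)$; \ $c_j^{(t)}\gets c_j(d)$; \ $A_t\gets\{j:c_j^{(t)}\ge\zeta\}$\;
$Y_t\gets C_t^{1/2}y^{(l)}+\CN(0,s_t^2(I-C_t))$\;
$H_t\gets\big\{j\in A_t:|\langle C_t^{1/2}a_j,\,Y_t-C_t^{1/2}\BX\wh_{t-1}\rangle|>2\tau s_t\norm{a_j}_{C_t}\big\}$\;
$\wh_t\gets\argmin_w\ \frac12\norm{Y_t-C_t^{1/2}\BX w}_2^2+2\tau s_t\sum_j\norm{a_j}_{C_t}|w_j|$\;
Multiply $p_j$ by $\rho$ for $j\in H_t$, and by $1+\eta$ for $j\in(A_t\cap F_{t-1})\setminus H_t$\;
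$d\gets\Stable(d,p)$; \ $F_t\gets\{j\in A_t:c_j(d)\le c_j^{(t)}/2\}$\;
}
Draw $S_1\subseteq[n]$ with probability proportional to $\det(\BX_{S_1}^\top\BX_{S_1})\prod_{j\in S_1}d_j$\;
Put each $j$ in $S_2$ independently with probability $\pi_j=\min\{1,|\wh_{T,j}|\,\norm{a_j}_{C(d)}\}$\;
\Return a least squares fit of $y^{\rm out}$ on the columns $S_1\cup S_2$\;
}
\end{algorithm}

We call a column \emph{active}, \emph{flagged} or \emph{shrunk} in round $t$ if it lies in $A_t$, $H_t$ or $F_t$ respectively.

\paragraph{The basic loop.}
Suppose that every true column is short, meaning $\nu_i\norm{a_i}_{C_t}\lesssim s_t$. Then the slow rate bounds the squared error of $\wh_t$ by about $s_t^2k/\gamma$. Because leverage scores dominate weights, an error of this size correlates with columns of total weight only about $k/\gamma$. So raising their weights adds few dimensions to the ridge regression.

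Suppose instead that a true column is long. Then the randomness of $g_i$ makes its correlation with the error large, and it is flagged. After $O(1/\epsilon)$ flags its weight exceeds any possible leverage score, which forces it to be negligibly short from then on.

\paragraph{Reusing the randomness.}
The loop sees $\wst$ only through linear measurements with Gaussian noise. Given everything else, $g_i$ therefore remains Gaussian, with an explicit precision $q_i$. A round that multiplies $q_i$ by much more than $\tau^2$ flags $i$ with good probability.

The danger is a round that only doubles $q_i$. It uses up randomness and flags nothing, and a logarithmic number of such rounds would turn $\wst$ into a worst-case signal. This is why the jumps are random and memoryless. Given that a jump is large enough to affect $q_i$ at all, it is very likely large enough to flag $i$.

\paragraph{Surviving polynomially many rounds.}
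The jumps must be truncated at $J=N^{o(1)}$, and memorylessness fails at the truncation point. A column that shrinks in step with $s_t$ can wait there until its randomness is gone. We prevent this by also raising the weight of a column, slightly, each time it shrinks. Then it can shrink only $N^{o(1)}$ times.

This is affordable only if few columns shrink at once. If we kept every leverage score equal to its target, one small change of weights could move all the lengths. Instead, \Stable{} overshoots the targets, up to a level $\theta$ near which there is comparatively little weight. An entropy argument shows that the total weight of shrunk columns, summed over \emph{all} rounds, is only $N^{o(1)}$ times the final weight.

\subsection{Lower bounds}

Take a negatively spiked covariance whose variance along a flat $k$-sparse direction is $\lambda$. Let $\bar w\in\{0,\pm1\}^n$ point in that direction, and let $\sigma^2=\lambda k$. A true covariate then has correlation of order $\sqrt{\lambda/k}$ with $y$ because of $\bar w$. The perturbation contributes a further $\gamma/\sqrt{\lambda k}$. The two terms balance at $\lambda=\gamma$, where detecting either one takes $k/\gamma$ samples. A low-degree polynomial looks at few covariates at a time, so it cannot do much better.

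\section{Related work}\label{sec:related}

\subsection{Algorithms}

Fast rates for the Lasso are classical under restricted eigenvalue conditions \cite{BRT09}. Cand\`es and Plan \cite{CP09} weakened these to a coherence bound when the support and the signs are random. The papers \cite{KKMR21,KKMR23,KKMR24} handle worst-case signals on designs with low treewidth, few outlying eigenvalues, or few latent variables. Buhai \cite{Buh25} treats designs whose true columns are randomly rotated relative to the others.

The closest result is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS25}. They allow any design and any coefficients, and require a uniformly random support. For a signal of unit variance they reach prediction error $\delta$ from about $k^4/\delta^2$ samples. Our assumption is complementary to theirs. Our bound is nearly linear in $k$, decays as $\sigma^2/m$, and extends to exact recovery.

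\paragraph{Sources of the techniques.}
Changing one scale at a time before running the Lasso is the idea of \texttt{SmartScaling} in \cite{KKMR24}. Prescribing leverage scores is a regularized form of Forster's transform \cite{For02}, and the matrix $C(d)$ also appears in sparse Bayesian learning \cite{Tip01,Wip11}. Raising the weights of a small set that contains a true element is Clarkson's method \cite{Cla95}. Adding noise so that randomness can be reused comes from adaptive data analysis \cite{DFH+15}. Truncated geometric radii \cite{LS93} and region growing \cite{LR99} are standard in graph decomposition. The last step uses Maurey's sampling argument and an identity from \cite{DKM20}. The new ingredients are the stability bound in Lemma~\ref{lem:stable} and the control of the posterior precision in Lemma~\ref{lem:short}.

\subsection{Lower bounds}

Finding sparse solutions is hard in the worst case \cite{Nat95,ZWJ14}. Foster, Karloff and Thaler \cite{FKT15} show that, for every $\delta>0$, it stays hard when the output may have sparsity $k\cdot2^{\log^{1-\delta}n}$, unless $\mathsf{NP}$ has randomized quasi-polynomial-time algorithms. For constant $\gamma$, the sparsity in Theorem~\ref{thm:main} is below this threshold.

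For unrestricted outputs, the $k^2$ lower bounds of \cite{KKMR24,BDT24} come from negatively spiked sparse PCA. We use their covariance with a different spike strength. The perturbed response changes the joint distribution, so a new low-degree calculation is needed.

\section{Stable rescaling}\label{sec:scaling}

Everything in this section is deterministic. We have $0\prec C(d)\preceq I$, and $C(d)$ decreases when any $d_j$ increases. Since $\sum_jd_ja_ja_j^\top=C(d)^{-1}-I$ and $C(d)\preceq(I+d_ja_ja_j^\top)^{-1}$, we also have, for every $e\in\RR^m$,
\begin{equation}\label{eq:facts}
\sum_jd_jc_j(d)=\tr(I-C(d)),\qquad d_jc_j(d)<1,\qquad\sum_jd_j\langle a_j,C(d)e\rangle^2\le\norm e_{C(d)}^2.
\end{equation}
Define the potential
\[
\Psi(d,p):=\sum_jp_j\log\frac{\rho^{12}}{r_j(d,p)}.
\]

\begin{lemma}\label{lem:stable}
Suppose that $1/(2n)\le p_j\le2\rho$ and $r_j(d,p)\le\rho^{12}$ for all $j$. Then $\Stable(d,p)$ returns some $d'\ge d$ with $1\le r_j(d',p)\le\rho^{12}$ for all $j$. Moreover, the set $F=\{j:c_j(d)\ge\zeta,\ c_j(d')\le c_j(d)/2\}$ satisfies
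\[
p(F)\le2\Lambda\,\big(\Psi(d,p)-\Psi(d',p)\big).
\]
\end{lemma}

\begin{proof}
If $P(1)=0$ there is nothing to prove. Otherwise $P(1)\ge1/(2n)$, and $P$ never exceeds $2\rho n$. So the index $i$ exists and $\Lambda^i\le4\rho n^2\le N^4$. As $\log\Lambda\ge1/\epsilon$, we get $i\le4\epsilon\log N$, and hence $2\theta\le8\rho^{4\log16}\le\rho^{12}$.

Multiplying $d_j$ by $1+1/\Lambda$ multiplies $r_j$ by at most that factor and does not increase any other ratio. It happens only while $d_j<\theta p_j/\zeta$, so the loop ends. Write $x_j=r_j(d,p)/\theta$ and $x_j'=r_j(d',p)/\theta$. Then
\begin{equation}\label{eq:cases}
1\le x_j'\le1+1/\Lambda\ \text{ if }d_j'\ne d_j,\qquad\quad 1\le x_j'\le x_j\ \text{ if }d_j'=d_j.
\end{equation}
This proves the bounds on $r_j(d',p)$.

By \eqref{eq:facts}, $\sum_jp_jr_j=\tr(I-C(d))+\zeta\sum_jd_j$, which is increasing in $d$. Hence $\sum_jp_j(x_j'-x_j)\ge0$. Let $\psi(x)=x-1-\log x$. This function is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$. We have
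\[
\Psi(d,p)-\Psi(d',p)=\sum_jp_j\log\frac{x_j'}{x_j}\ \ge\ \sum_jp_j\big(\psi(x_j)-\psi(x_j')\big).
\]
We bound each difference using \eqref{eq:cases} and $\psi(1+1/\Lambda)\le1/(2\Lambda^2)$.
\begin{itemize}
\item If $x_j<1/4$, then $d_j'\ne d_j$, so the difference is at least $\psi(1/4)-1/(2\Lambda^2)$. Here $\psi(1/4)>0.63$.
\item If $1/4\le x_j<4$, the difference is at least $-1/(2\Lambda^2)$.
\item If $x_j\ge4$, the difference is nonnegative. Suppose also that $j\in F$. Then $x_j'\le\frac34x_j$. This is clear if $d_j'\ne d_j$, and otherwise it follows from $c_j(d')+\zeta\le\frac34(c_j(d)+\zeta)$. So the difference is at least $x_j/4-\log(4/3)>0.7$.
\end{itemize}
The first class has weight $P(16^i)$. The first two classes together have weight $P(16^{i+1})\le\Lambda P(16^i)$. Writing $F'=\{j\in F:x_j\ge4\}$, we conclude that
\[
\Psi(d,p)-\Psi(d',p)\ge\Big(0.63-\frac1{2\Lambda}\Big)P(16^i)+0.7\,p(F')\ge\frac{P(16^{i+1})+p(F')}{2\Lambda}\ge\frac{p(F)}{2\Lambda}.\qedhere
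\]
\end{proof}

Now consider a run of \Anneal{}. Let $d^{(t)}$ and $p^{(t)}$ be the scaling and weights at the start of round $t$, so that $d^{(T+1)}$ and $p^{(T+1)}$ are the final ones. The matrices $C_t$ decrease. The rounds in which column $j$ is active therefore form an initial segment of $\{1,\dots,T\}$. Cut this segment after every round $t$ with $j\in F_t$, and call the pieces the \emph{stretches} of $j$. If $t$ and $t+1$ lie in the same stretch, then $c_j^{(t+1)}>c_j^{(t)}/2$.

\begin{lemma}\label{lem:weights}
In every run:
\begin{enumerate}
\item[(a)] $1\le r_j(d^{(t)},p^{(t)})\le\rho^{12}$ for all $j$ and $t\le T+1$, and $p_j^{(t)}\le2d_j^{(t)}c_j^{(t)}<2$ for $j\in A_t$.
\item[(b)] Each column is flagged at most $3/\epsilon$ times and has at most $L:=20\Lambda\log^2N$ stretches.
\item[(c)] $p^{(T+1)}([n])\le1+2\rho\sum_{t=1}^Tp^{(t)}(H_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
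(a) Initially $I/2\preceq C(d)\preceq I$, so $1\le r_j\le4$. Suppose that the bounds on $r_j$ hold at the start of round $t$. An active column has $\zeta\le c_j$, so $p_j\le2d_jc_j<2$ by \eqref{eq:facts}. Only active columns have their weights raised, so all weights stay at most $2\rho$. Raising weights lowers ratios. Thus Lemma~\ref{lem:stable} applies and restores the bounds.

(b) A weight starts at $1/(2n)$ and is below $2$ whenever it is raised. So it is multiplied by $\rho$ at most $1+\log(4n)/\log\rho\le3/\epsilon$ times. Every stretch but the first begins with a multiplication by at least $1+\eta$. So there are at most $2+\log(4n)/\log(1+\eta)\le L$ stretches.

(c) Let $Q=p^{(T+1)}([n])$. Multiplying $p_j$ by $\kappa\in(1,\rho]$ when $r_j\ge1$ increases $\Psi$ by
\[
(\kappa-1)p_j\log\frac{\rho^{12}}{r_j}+\kappa p_j\log\kappa\le(\kappa-1)p_j\,(1+13\log\rho)\le(\kappa-1)p_j\log N.
\]
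Here we used $\kappa\log\kappa\le(\kappa-1)(1+\log\kappa)$. Initially $\Psi\le p^{(1)}([n])\log N$. So the initial value of $\Psi$ and all its increases add up to at most $Q\log N$. Since $\Psi\ge0$, Lemma~\ref{lem:stable} gives
\[
\sum_{t=1}^Tp^{(t+1)}(F_t)\le2\Lambda Q\log N.
\]
Round $t$ adds weight at most $\rho\,p^{(t)}(H_t)+\eta\,p^{(t)}(F_{t-1})$. By the choice of $\eta$, it follows that $Q\le\frac12+\rho\sum_tp^{(t)}(H_t)+\frac Q2$.
\end{proof}

\section{The annealed Lasso}\label{sec:anneal}

Let $\CF_t$ be generated by $U_1,\dots,U_t$ and by the observations $Y_1,\dots,Y_{\min(t,T)}$. The state at the start of round $t$, including $C_t$, $A_t$ and $\wh_{t-1}$, is $\CF_{t-1}$-measurable. Each $y^{(l)}$ is used at most once. Therefore
\begin{equation}\label{eq:obs}
Y_t=C_t^{1/2}\BX\wst+s_tz_t,\qquad\text{where }z_t\sim\CN(0,I_m)\text{ given }(\CF_{t-1},U_t,g).
\end{equation}
By the choice of the initial level, $1\le T\le N$, $s_0\ge NB$, and $1\le s_T\le J$.

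\subsection{The good event and the weight of flagged columns}

Let $\CE$ be the event that $|g_i|\le\tau$ for all $i\in S$, and that $|\langle C_t^{1/2}a_j,z_t\rangle|\le\tau\norm{a_j}_{C_t}$ for all $j$ and all $t\le T$. A union bound gives $\Pr[\CE^c]\le4N^2e^{-\tau^2/2}\le1/(3\rho)$. Define
\[
e_t:=\BX(\wst-\wh_t),\qquad W_t:=\frac1{s_t}\sum_{i\in S}|\wst_i|\,\norm{a_i}_{C_t}\quad(t\ge1),\qquad W_0:=\tau.
\]

\begin{lemma}\label{lem:slow}
On $\CE$, for every $1\le t\le T$,
\[
\norm{e_t}_{C_t}^2\le6\tau s_t^2W_t,\qquad\sum_j|\wh_{t,j}|\,\norm{a_j}_{C_t}\le3s_tW_t,\qquad p^{(t)}(H_t)\le12J^2W_{t-1}.
\]
\end{lemma}

\begin{proof}
Write $R(w)=\sum_j|w_j|\norm{a_j}_{C_t}$, so that $R(\wst)=s_tW_t$. Comparing the Lasso objective at $\wh_t$ and at $\wst$ gives
\[
\tfrac12\norm{e_t}_{C_t}^2\le\tau s_tR(\wh_t-\wst)+2\tau s_t\big(R(\wst)-R(\wh_t)\big)\le\tau s_t\big(3R(\wst)-R(\wh_t)\big).
\]
This proves the first two claims. Also $\norm{e_0}_2\le k\tau B\le\tau s_0$. Since the $C_t$ decrease, $\norm{e_{t-1}}_{C_t}^2\le6\tau s_{t-1}^2W_{t-1}$ for all $t\ge1$.

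If $j\in H_t$, then \eqref{eq:obs} and $\CE$ give $\langle a_j,C_te_{t-1}\rangle^2\ge\tau^2s_t^2c_j^{(t)}$. By Lemma~\ref{lem:weights}(a) and \eqref{eq:facts},
\[
\tau^2s_t^2\,p^{(t)}(H_t)\le2\sum_jd_j^{(t)}\langle a_j,C_te_{t-1}\rangle^2\le2\norm{e_{t-1}}_{C_t}^2\le12\tau s_{t-1}^2W_{t-1}.
\]
The last claim follows because $s_{t-1}\le Js_t$.
\end{proof}

\subsection{The true columns stay short}

It remains to bound $\sum_tW_t$. For $i\in S$ and a round $t$ in which $i$ is active, define
\[
u_i(t):=\frac{\nu_i^2c_i^{(t)}}{s_t^2},\qquad q_i(t):=1+\sum_{t'\le t}u_i(t'),\qquad x_i(t):=\frac{\nu_i\norm{a_i}_{C_t}}{s_{t-1}\sqrt{q_i(t-1)}},\qquad v_i(t):=x_i(t)\Lambda^{U_t},
\]
with $q_i(0)=1$. Then
\begin{equation}\label{eq:qstep}
v_i(t)^2=\frac{u_i(t)}{q_i(t-1)},\qquad q_i(t)=q_i(t-1)\big(1+v_i(t)^2\big).
\end{equation}
The quantity $x_i(t)$ is determined before the jump $U_t$. It is at most $1$, since the $C_t$ decrease and $\nu_i\le s_0$. Hence $v_i(t)\le J$.

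\begin{lemma}\label{lem:flag}
If round $t$ takes place and $i\in S\cap A_t$, then
\[
\Pr[i\notin H_t\mid\CF_{t-1},U_t]\le2\tau\big(1+v_i(t)^2\big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Condition also on $(g_j)_{j\ne i}$. Each $C_{t'}$ and $s_{t'}$ is a function of the jumps and the earlier observations. So by \eqref{eq:obs} and Bayes' rule, the conditional density of $g_i$ is proportional to
\[
\exp\Big(-\frac{g_i^2}2-\sum_{t'<t}\frac{\norm{Y_{t'}-C_{t'}^{1/2}\BX\wst}_2^2}{2s_{t'}^2}\Big).
\]
This is a Gaussian density with variance $1/q_i(t-1)$.

Divide the inner product in the definition of $H_t$ by $s_t\norm{a_i}_{C_t}$. The result is $\sqrt{u_i(t)}\,g_i$, plus a constant, plus an independent standard Gaussian. It is thus Gaussian with variance $1+v_i(t)^2$. It lies in $[-2\tau,2\tau]$ with probability at most $4\tau/\sqrt{2\pi(1+v_i(t)^2)}$.
\end{proof}

The following function will bound the expected growth of a potential in a round with $v_i(t)=v$:
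\[
\phi(v):=\min\Big\{1+v^2,\ \ 2\tau(1+v^2)^{-\epsilon/2}+\tfrac14\Big\}.
\]
It satisfies $\phi\le3\tau$ everywhere. By the choice of $\Lambda$, we have $\phi(v)\le1/2$ for $v\ge\Lambda/2$. Also put
\[
\omega(x):=\begin{cases}\min\{2\Lambda^{-2},\,J^2x^2\}&\text{if }x<1/2,\\0&\text{if }x\ge1/2.\end{cases}
\]

\begin{lemma}\label{lem:jump}
For a jump $U$ and any $x\in(0,1]$, we have $\EE\,\phi(x\Lambda^U)\le1+\omega(x)$.
\end{lemma}

\begin{proof}
If $x\ge1/2$ then $\phi(x\Lambda^U)\le1/2$. For every $x$ we have $\phi(x\Lambda^U)\le1+J^2x^2$. It remains to prove the bound $1+2\Lambda^{-2}$.

Let $u_0\ge1$ be the least integer with $x\Lambda^{u_0}>1/\Lambda$. If $U<u_0$, then $\phi(x\Lambda^U)\le1+\Lambda^{-2}$. If $U\ge u_0+2$, then $\phi(x\Lambda^U)\le1/2$. So when $u_0+2\le\bar U$,
\[
\EE\,\phi(x\Lambda^U)-1\le\Lambda^{-2}+(1-\chi)^{u_0-1}\Big(2\chi\cdot3\tau-\frac{(1-\chi)^2}2\Big)\le\Lambda^{-2}.
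\]
Otherwise $\Pr[U\ge u_0]\le(1-\chi)^{\bar U-2}\le\Lambda^{-3}$, and the left side is at most $\Lambda^{-2}+3\tau\Lambda^{-3}\le2\Lambda^{-2}$.
\end{proof}

There may be far more than $\Lambda^2$ rounds, so we cannot simply add up the bound $2\Lambda^{-2}$. This is where stability is used.

\begin{lemma}\label{lem:errors}
In every run and for every $i\in S$, we have $\sum_{t\le T:\,i\in A_t}\omega(x_i(t))\le1$.
\end{lemma}

\begin{proof}
If $t$ and $t+1$ lie in the same stretch of $i$, then by \eqref{eq:qstep},
\[
x_i(t+1)^2\ge\frac{u_i(t)}{2q_i(t)}=\frac{v_i(t)^2}{2(1+v_i(t)^2)}\ge\frac{\min\{v_i(t)^2,1\}}4.
\]
Since $v_i(t)\ge\Lambda x_i(t)$, this gives $x_i(t+1)\ge\min\{2x_i(t),1/2\}$.

So within one stretch, at most $\log_2(J\Lambda)$ rounds have $1/(J\Lambda)\le x_i(t)<1/2$, and each contributes at most $2\Lambda^{-2}$. The rounds with smaller $x_i(t)$ contribute a geometric series with sum at most $2\Lambda^{-2}$. By Lemma~\ref{lem:weights}(b) and \eqref{eq:params}, the total is at most
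\[
2L\Lambda^{-2}\big(1+\log_2(J\Lambda)\big)\le\frac{40\log^3N}{\Lambda}\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:short}
With probability at least $1-1/(3\rho)$,
\[
\sum_{t=1}^T\sum_{i\in S}\frac{\nu_i\norm{a_i}_{C_t}}{s_t}\le\rho^9k.
\]
\end{lemma}

\begin{proof}
For $i\in S$, set $M_i(0)=1$, and set $M_i(t)=0$ for $t>T$. For $1\le t\le T$, set $M_i(t)=M_i(t-1)$ if $i\notin A_t$, and otherwise
\[
M_i(t)=M_i(t-1)\cdot\frac{(1+v_i(t)^2)^{(1-\epsilon)/2}\,(8J)^{-\mathbf 1[i\in H_t]}}{1+\omega(x_i(t))}.
\]

We claim that $M_i$ is a supermartingale. Condition on $\CF_{t-1}$, and suppose that the loop is still running and $c_i(d^{(t)})\ge\zeta$; in the other cases $M_i$ cannot increase. Now condition on $U_t$ too. If this jump ends the loop, then $M_i(t)=0$. If not, write $v=v_i(t)\le J$. The numerator above is at most $1+v^2$. By Lemma~\ref{lem:flag}, its conditional mean is also at most
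\[
2\tau(1+v^2)^{-\epsilon/2}+\frac{\sqrt{1+v^2}}{8J}\le2\tau(1+v^2)^{-\epsilon/2}+\frac14.
\]
So for every value of $U_t$,
\[
\EE[M_i(t)\mid\CF_{t-1},U_t]\le M_i(t-1)\cdot\frac{\phi(x_i(t)\Lambda^{U_t})}{1+\omega(x_i(t))}.
\]
Averaging over $U_t$ with Lemma~\ref{lem:jump} proves the claim.

Apply the maximal inequality to the nonnegative supermartingale $\sum_{i\in S}M_i$. With probability at least $1-1/(3\rho)$ we have $\sum_iM_i(T)\le3\rho k$. Assume this event.

Let $\bar q_i$ be the value of $q_i$ after the last round in which $i$ is active, or $1$ if there is no such round. By \eqref{eq:qstep}, Lemma~\ref{lem:weights}(b), Lemma~\ref{lem:errors} and \eqref{eq:params},
\[
\bar q_i^{\,(1-\epsilon)/2}\le e\,(8J)^{3/\epsilon}M_i(T)\le e\rho\,M_i(T).
\]
Using $1/(1-\epsilon)\le1+2\epsilon$ and $k^{\epsilon}\le\rho$, we obtain
\[
\sum_{i\in S}\sqrt{\bar q_i}\le\Big(\sum_{i\in S}\bar q_i^{\,(1-\epsilon)/2}\Big)^{1/(1-\epsilon)}\le(\rho^3k)^{1+2\epsilon}\le\rho^8k.
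\]

Finally, fix $i$ and consider the terms $\nu_i\norm{a_i}_{C_t}/s_t$. In active rounds they equal $\sqrt{u_i(t)}\le\sqrt{\bar q_i}$, and within a stretch they at least double from one round to the next. So the active rounds contribute at most $2L\sqrt{\bar q_i}$. An inactive round contributes at most $B\sqrt\zeta/s_t=1/s_t$, for a total of at most $2$. The full sum is at most $2L\rho^8k+2k\le\rho^9k$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $K=\rho^{30}k/\gamma$ and that the allowed failure probability is $1/\rho$. Condition on $g$ and on the entire loop. Assume $\CE$ and the event of Lemma~\ref{lem:short}. On $\CE$ we have $|\wst_i|\le(1/\gamma+\tau)\nu_i\le2\tau\nu_i/\gamma$. This is the only use of $\gamma$ in the proof. It gives
\[
\sum_{t=0}^TW_t\le\tau+\frac{2\tau}\gamma\rho^9k\le\rho^{10}\frac k\gamma.
\]
By Lemmas~\ref{lem:weights}(c) and~\ref{lem:slow}, the final weight is at most $1+24\rho J^2\rho^{10}k/\gamma\le\rho^{12}k/\gamma$.

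Let $C=C(d^{(T+1)})\preceq C_T$. From \eqref{eq:facts}, Lemma~\ref{lem:weights}(a), Lemma~\ref{lem:slow} and $s_T\le J$, we get
\begin{equation}\label{eq:final}
\tr(I-C)\le\rho^{24}\frac k\gamma,\qquad\norm{e_T}_C^2\le\rho^{11}\frac k\gamma,\qquad R:=\sum_j|\wh_{T,j}|\,\norm{a_j}_C\le\rho^{11}\frac k\gamma.
\end{equation}

Let $\Pi$ project onto the orthogonal complement of the columns in $S_1$. By Lemma~\ref{lem:dpp}, $\EE\,\Pi=C$ and $\EE|S_1|=\tr(I-C)$. Define $\tilde w_j=\wh_{T,j}/\pi_j$ for $j\in S_2$, and $\tilde w_j=0$ otherwise. Its coordinates are independent, $\EE\,\tilde w=\wh_T$, and $\EE|S_2|\le R$. Since $S_1$ and $S_2$ are independent,
\begin{align*}
\EE\dist\big(\BX\wst,\vspan\BX_{S_1\cup S_2}\big)^2&\le\EE\norm{\Pi\BX(\wst-\tilde w)}_2^2=\EE\norm{\BX(\wst-\tilde w)}_C^2\\
&=\norm{e_T}_C^2+\sum_{j:\,0<\pi_j<1}\wh_{T,j}^2\norm{a_j}_C^2\Big(\frac1{\pi_j}-1\Big)\le\norm{e_T}_C^2+R.
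\end{align*}
The noise in $y^{\rm out}$ is independent of everything else. So least squares adds at most $\EE|S_1\cup S_2|$ to the expected squared error. By \eqref{eq:final}, and since $\sigma=1/2$,
\[
\EE\Big[\norm{\wh}_0+\sigma^{-2}\norm{\BX(\wh-\wst)}_2^2\Big]\le\rho^{25}\frac k\gamma.
\]
By Markov's inequality, the quantity in brackets exceeds $K$ with probability at most $1/(3\rho)$. The three failure probabilities add up to at most $1/\rho$.

As for the running time, there are at most $N$ rounds, each with one Lasso program.\footnote{Solving each program to additive accuracy $s_t^2/N$ is enough. This only replaces $W_t$ by $W_t+1/N$ in Lemma~\ref{lem:slow}.} Each $d_j$ starts at $1/n$, never decreases, and stays at most $\rho^{12}p_j/\zeta\le2\rho^{13}B^2$. So all calls to \Stable{} together make $O(n\Lambda\log(NB))=\poly(N)$ updates.
\end{proof}

\subsection{Exact recovery and random designs}

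\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Add Gaussian noise with $\sigma=2^{-2b}n^{-3}$ to $\BX\wst$, and run \Anneal{} with $B=2^{3b}n^3$. Then $N=n^{O(c)}$. For large enough $C$, the assumption on $k$ gives $k\le K\le\Delta/2$. So with probability $1-o(1)$, the vector $\wh-\wst$ is $\Delta$-sparse and
\[
\norm{\wh-\wst}_2\le2^b\sigma\sqrt K\le2^{-b}n^{-2}.
\]
The density of each $\wst_i$, $i\in S$, is at most $2^b/\sqrt{2\pi}$. Hence, with probability at least $1-1/n$, all of them exceed $2^{-b}n^{-2}$ in absolute value. Then $S\subseteq\supp\wh$. The columns in $\supp\wh$ are independent, so solving the noiseless linear system on them returns $\wst$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The singular values of an $m\times r$ standard Gaussian matrix with $r\le m$ all lie within $\sqrt r+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ \cite[Theorem II.13]{DS01}.

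Taking $r=1$ shows that $\norm{a_i}_2\le2\sqrt{m\Sigma_{ii}}$ for all $i$, with probability $1-o(1)$. The design is independent of $g$. So we may condition on it and apply Theorem~\ref{thm:main} with $B=2^{\poly(n)}$.

Next take $x=\sqrt m/3$, and a union bound over the at most $n^{2K}$ sets of $\min\{\lfloor2K\rfloor,n\}$ columns. Since $m\ge100K\log n$, with probability $1-o(1)$ every $2K$-sparse $v$ satisfies $\norm v_\Sigma^2\le\frac4m\norm{\BX v}_2^2$. Apply this to $v=\wh-\wst$.
\end{proof}

\section{Hardness evidence via a perturbed negative spike}\label{sec:lower}

\subsection{Preliminaries}

Let $k\le\sqrt n$ and $1/k\le\gamma\le1$. Draw $\bar w$ uniformly from the vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries, and call its support $S$. Set
\[
\Sigma=I_n-\frac{1-\gamma}k\bar w\bar w^\top,\qquad\wst_i=\bar w_i(1+\gamma g_i),\qquad\sigma^2=\gamma k,\qquad V=2\gamma k+\gamma^2k.
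\]
For fixed $\bar w$, this is an instance of Corollary~\ref{cor:random}. Let $\mathcal G$ be the event that
\[
\max_{i\in S}|g_i|\le\log n,\qquad\Big|\sum_{i\in S}g_i\Big|\le\sqrt{k\log n},\qquad\Big|\sum_{i\in S}(g_i^2-1)\Big|\le\sqrt k\log n.
\]
It is independent of $\bar w$. By a Gaussian tail bound and Chebyshev's inequality, it has probability $1-o(1)$.

\begin{definition}
Under the \emph{planted distribution} $\BP$, we draw $(\bar w,g)$ conditioned on $\mathcal G$. We then output $m$ independent copies of $(X,y/\sqrt V)$, where $(X,y)\sim\mathsf{SLR}_{\Sigma,\sigma}(\wst)$. The \emph{null distribution} is $\BQ=\CN(0,I_{n+1})^{\otimes m}$. We write $\mathcal L^{\le D}$ for the projection of $d\BP/d\BQ$ onto polynomials of degree at most $D$, and $\norm{\cdot}_\BQ$ for the norm of $L^2(\BQ)$.
\end{definition}

\begin{conjecture}\label{conj}
Fix sequences $k(n)$ and $\gamma(n)$ as above, and $m(n)\le\poly(n)$. If $\norm{\mathcal L^{\le D}}_\BQ=O(1)$ for $D=\lceil\log^2n\rceil$, then no polynomial-time algorithm distinguishes $\BP$ from $\BQ$ with error probability $o(1)$.
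\end{conjecture}

This is an instance of the heuristic of \cite{Hop18,KWB19}, which is not valid for all testing problems. It is the analogue of the conjecture used in \cite{KKMR24}, and we do not claim that it follows from theirs.

\subsection{The low-degree bound}

\begin{theorem}\label{thm:ldlr}
If $n\ge3$ and $m\le\dfrac{k}{18\gamma(D+1)^2\log^2n}$, then $\norm{\mathcal L^{\le D}}_\BQ^2\le5$.
\end{theorem}

\begin{proof}
Given $(\bar w,g)$, a sample is centered Gaussian with covariance $I_{n+1}+E$. The matrix $E$ vanishes outside the rows and columns in $S\cup\{n+1\}$. Let $\bar g$ be the average of $(g_i)_{i\in S}$. Direct computation gives
\begin{align*}
\operatorname{Cov}(X_i,y)&=\gamma\bar w_i\big(1+g_i-(1-\gamma)\bar g\big),\\
\operatorname{Var}(y)-V&=\gamma^2\Big(2k\bar g+\sum_{i\in S}(g_i^2-1)-(1-\gamma)k\bar g^2\Big).
\end{align*}
On $\mathcal G$, these are at most $3\gamma\log n$ and $4\gamma^2\sqrt k\log n$ in absolute value. Also $V\ge2\gamma k$. The entries of $\Sigma-I_n$ are at most $1/k\le\sqrt{\gamma/k}$ in absolute value. So every entry of $E$ is at most $3\sqrt{\gamma/k}\log n$ in absolute value.

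For $A\subseteq[n]$ with $|A|\le D$, let $E_A$ be the principal submatrix on $A\cup\{n+1\}$. The assumption on $m$ gives $m\norm{E_A}_F^2\le1/2$.

Let $(h_\alpha)$ be the orthonormal Hermite basis of $L^2(\BQ)$. Let $A(\alpha)\subseteq[n]$ be the set of covariates on which $h_\alpha$ depends. Covariates outside $S$ are independent standard Gaussians, so $\EE[h_\alpha\mid\bar w,g]=0$ unless $A(\alpha)\subseteq S$. By Jensen's inequality,
\[
\sum_{\alpha:A(\alpha)=A}(\EE_\BP h_\alpha)^2\le\Pr[A\subseteq S]^2\cdot\EE\Big[\sum_{\alpha:A(\alpha)=A}\EE[h_\alpha\mid\bar w,g]^2\ \Big|\ A\subseteq S\Big].
\]
By Parseval's identity, the inner sum is at most the second moment of the likelihood ratio of $\CN(0,I+E_A)^{\otimes m}$ to the standard Gaussian. That moment equals
\[
\det(I-E_A^2)^{-m/2}\le\exp(m\norm{E_A}_F^2)\le e^{1/2}.
\]
A basis polynomial of degree at most $D$ has $|A(\alpha)|\le D$. Therefore
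\[
\norm{\mathcal L^{\le D}}_\BQ^2\le e^{1/2}\sum_{r\le D}\binom nr\Big(\frac kn\Big)^{2r}\le e^{1/2+k^2/n}\le5.\qedhere
\]
\end{proof}

\subsection{Reduction to regression}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that such an algorithm exists. We use the validation test of \cite{KKMR24}. Take $m+\lceil\log n\rceil$ samples from $\BP$ or $\BQ$, and multiply the last coordinate by $\sqrt V$. Run the algorithm on the first $m$ samples. Answer ``planted'' if it halts within its time bound and its output has mean squared residual below $3V/4$ on the remaining samples.

Conditioning on $\mathcal G$ changes probabilities by $o(1)$. So under $\BP$, with probability $1-o(1)$, the residuals are independent centered Gaussians of variance at most $1.1\sigma^2\le0.55V$. Under $\BQ$ their variance is at least $V$, whatever the output. The test therefore errs with probability $o(1)$.

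For large $n$, the total number of samples is at most $3k/(\gamma\log^7n)$. So Theorem~\ref{thm:ldlr} applies with $D=\lceil\log^2n\rceil$, and the test contradicts Conjecture~\ref{conj}.
\end{proof}

\appendix
\section{Technical lemmas}

Both lemmas are known. We include the short proofs.

\begin{lemma}[Gaussian splitting; see \cite{LDWR21}]\label{lem:split}
Let $y\sim\CN(\mu,\sigma^2I)$, and let $v_1,\dots,v_r>0$ satisfy $\sum_i1/v_i\le1/\sigma^2$. Without knowing $\mu$, one can generate from $y$ independent vectors $y_i\sim\CN(\mu,v_iI)$.
\end{lemma}

\begin{proof}
Let $\bar v=(\sum_i1/v_i)^{-1}\ge\sigma^2$. Add independent noise to $y$ to obtain $\bar y\sim\CN(\mu,\bar vI)$. Draw independent $\xi_i\sim\CN(0,v_iI)$ and set $y_i=\bar y+\xi_i-\bar v\sum_j\xi_j/v_j$. These vectors are jointly Gaussian with mean $\mu$, and $\operatorname{Cov}(y_i,y_j)=v_i\mathbf 1[i=j]\,I$.
\end{proof}

In Algorithm~\ref{alg}, the reciprocals of the variances sum to at most $3$, while $1/\sigma^2=4$.

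\begin{lemma}[see \cite{DKM20}]\label{lem:dpp}
Let $Z=\BX\diag(d)^{1/2}$, and draw $A\subseteq[n]$ with probability proportional to $\det(Z_A^\top Z_A)$. Let $\Pi$ project onto the orthogonal complement of the columns in $A$. Then $\EE\,\Pi=C(d)$ and $\EE|A|=\tr(I-C(d))$. The set $A$ can be sampled in polynomial time.
\end{lemma}

\begin{proof}
Expanding in principal minors gives $\sum_A\det(Z_A^\top Z_A)=\det(I+ZZ^\top)$. Apply this identity again with an extra column $x$, and subtract. Appending $x$ to $Z_A$ multiplies the Gram determinant by $\dist(x,\vspan Z_A)^2$. Hence
\begin{align*}
\sum_A\det(Z_A^\top Z_A)\dist(x,\vspan Z_A)^2&=\det(I+ZZ^\top+xx^\top)-\det(I+ZZ^\top)\\
&=\det(I+ZZ^\top)\,x^\top C(d)x.
\end{align*}
This shows that $\EE\,\Pi=C(d)$. The sampled columns are linearly independent, so $|A|=\tr(I-\Pi)$. Finally, $A$ is a determinantal process, which can be sampled by the spectral algorithm of \cite{HKPV06}.
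\end{proof}

\end{document}
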